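# Learning the Graph in a Gang of Bandits Costs √d Ratings per User

Claude

*Autonomous unpublished manuscript*

## Abstract

The gang of bandits (GOB) model shares ratings among $n$ users with $d$-dimensional preferences along a given graph. Vaswani, Schmidt and Lakshmanan proposed a heuristic for learning this graph on the fly and left the theory open. We determine what it costs an efficient learner to have no graph. We give an algorithm with regret $\tilde O\big(\sqrt{T(\Gamma^*+d+n\sqrt d)}\big)$, where $\Gamma^*$ is the complexity of the Gaussian Markov random field (GMRF) on the best weighted graph in hindsight. It takes time linear in $n$ per round and needs no clusters, gaps or knowledge of $\Gamma^*$. An adaptive adversary may choose the users and their item distributions, subject to a diversity condition. For i.i.d. item sets, a second algorithm needs no diversity and competes with the best GMRF on whitened features. Finally, under the bipartite planted clique conjecture, no polynomial-time algorithm can replace $n\sqrt d$ by $nd^{1/2-\varepsilon}$.

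## 1 Introduction

Suppose a recommender system (RS) has many users, each of whom has rated far fewer items than there are item features. No user's preferences can be estimated from their own ratings, so the RS must transfer information between users. The GOB model [6] does this along a social network, assuming that friends have similar tastes. Vaswani et al. [23] interpreted the network as a GMRF prior and used this to handle large graphs.

However, a network may be unavailable or unrelated to taste. Vaswani et al. therefore tried learning it from the ratings with a graphical lasso. The learned graph beat the real social network on one of their datasets, but the method has no guarantee. The task seems circular: we need the graph to estimate the preferences, and the preferences to estimate the graph. The usual remedy is to spend about $d$ ratings on every user before comparing them. That is the very cost the graph was meant to save.

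In this paper, we show that about $\sqrt d$ ratings per user suffice to compete with *every* graph. We first use random spanning forests to replace any GMRF by a few clusterings, one for each scale of feature variance (Section 3). We then give an algorithm in which each user learns their own edge weights, and prove that it competes with all graphs on all subsets of users simultaneously (Section 4.1). A second algorithm handles arbitrary i.i.d. item sets (Section 4.2). Finally, under a standard hardness conjecture, we show that the exponent in $\sqrt d$ is optimal for polynomial-time learners (Section 5). Complete proofs are in the supplementary material.

## 2 Related Work

**Bandits on a known graph:** The GOB model is due to Cesa-Bianchi et al. [6]. It has been extended to Thompson sampling [23], adversarial losses [16] and kernels [24]. All of these regret bounds take the graph as input.

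**Bandits without a graph:** Online clustering [12] assumes that the users form $k$ groups with identical preferences. Li et al. [19] obtain regret $\tilde O(nd/(\Delta^2\lambda_x)+d\sqrt{kT})$, where $\Delta$ is the gap between groups and $\lambda_x$ is the smallest eigenvalue of the feature covariance. Ghosh et al. [13] allow small gaps, but estimate each user separately before clustering. Low-rank methods [25] pay the rank of the preference matrix for each user. This is less than $\sqrt d$ when the rank is very small, but preferences that are smooth on a graph can have full rank. To our knowledge, no earlier efficient algorithm competes with all graphs at a per-user cost sublinear in $d$.

**Pooling with $\sqrt d$ samples:** The closest ideas come from outside bandits. Goldman and Warmuth [14] learn a noiseless binary matrix with few distinct rows using multiplicative weights on pairs of rows, at a cost of about $\sqrt d$ mistakes per row. Blanchard et al. [4] estimate many means by convex combinations of sample means, and show that neighbours can be detected at a squared distance $\sqrt d$ times below the individual estimation error. Our edge weights follow these works. In our setting, however, each user has an unknown and changing feature covariance, so unbiased sample means are unavailable. Kong et al. [18] use pairwise distance estimates for mixed linear regression, and Even et al. [10] prove related low-degree lower bounds for Gaussian clustering.

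## 3 Gang of Bandits without a Graph

We first describe the framework and then relate GMRFs to spanning forests. We write $\|v\|_A^2=v^\top Av$ and use $\otimes$ for the Kronecker product. The notation $\tilde O$ hides polylogarithmic factors in $n,d,K,T,1/\delta$ and, in Theorem 1, in the condition number of $Q$.

### 3.1 Framework

In round $t\le T$, a user $i_t\in\{1,\dots,n\}$ arrives with a set $\mathcal C_t\subset\mathbb R^d$ of $K$ items. The RS recommends $x_t\in\mathcal C_t$ and observes $r_t=\langle w_{i_t},x_t\rangle+\eta_t$. Let $T_i$ be the number of rounds of user $i$. For a set $U$ of users, let $T_U=\sum_{i\in U}T_i$ and define the regret
$$R_U(T)=\sum_{t:\,i_t\in U}\ \max_{x\in\mathcal C_t}\langle w_{i_t},x-x_t\rangle .$$
We drop the subscript when $U$ contains all users.

Let $\mathbb E_t$ denote expectation given the history and $i_t$. An adversary may choose both $i_t$ and the distribution of $\mathcal C_t$ from the history. The learner knows a feature scale $Q\succ0$ and a number $\chi\ge4$ for which the following hold.

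**Assumption 1.** We have $\|w_i\|_Q\le1$ for all $i$. Given the history, $i_t$, $\mathcal C_t$ and $x_t$, the noise has mean zero and $\mathbb E\exp(\eta_t^2)\le2$.

**Assumption 2.** Each of the $K$ items satisfies $\mathbb E_t\exp(\langle x,v\rangle^2)\le2$ whenever $\|v\|_Q\le1$.

**Assumption 3.** For every $\theta$, the item maximizing $\langle\theta,x\rangle$, with ties broken by index, satisfies $\mathbb E_t[xx^\top]\succeq Q/\chi$.

Assumption 3 is a diversity condition of the kind used in [12, 17, 19]. It is relative to $Q$, so the features may be badly conditioned.

For example, independent $\mathcal N(0,\Sigma)$ items allow $Q=3\Sigma$ and $\chi=6$. If the adversary shifts each item by a user-dependent vector of $\Sigma^{-1}$-norm at most $s$, we can take $Q=8(1+s^2)\Sigma$ and $\chi=O(K^2(1+s^2))$. Indeed, with probability at least $1/2$, all $K$ items then have $|\langle x,v\rangle|\ge\|v\|_\Sigma/(2K)$.

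A *graph prior* on $U$ is a positive definite matrix $L=L_G+\operatorname{diag}(s_i)$, where $L_G$ is the Laplacian of a graph with arbitrary nonnegative weights and $s_i\ge0$. The regularization strength is absorbed into $L$. Let $w_U$ stack the preferences of $U$, and let $N=\operatorname{diag}(T_i)_{i\in U}$. The complexity of the GMRF with precision $L\otimes I_d$ is
$$\Gamma_U(L)=w_U^\top(L\otimes I_d)w_U+\log\det\big(I+(L^{-1}N)\otimes Q\big),\qquad \Gamma^*=\inf_L\Gamma(L).$$

The first term measures homophily and the second is the information gain. These are the two quantities in the known-graph bound of [6], with $Q$ in place of each observed $x_tx_t^\top$. That bound is $\sqrt{T\Gamma(L)}$ times the square root of the information gain, and it allows worst-case items. The normalized prior of [23] is within a factor of 3 of a multiple of the identity, so it is covered too.

### 3.2 Connection to Spanning Forests

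The mean of a GMRF is known to be an average over random forests [2, 20]. We use the same forests to turn $\Gamma$ into a clustering cost.

**Lemma 1.** *Let $L$ be a graph prior on $U$, let $M=\operatorname{diag}(M_i)\succeq0$, and let $f_i\in\mathbb R^p$ with $f_0=0$. There is a map $\rho:U\to U\cup\{0\}$, taking some number $k$ of values, such that*
$$pk+\sum_iM_i\|f_i-f_{\rho(i)}\|^2\le p+p\log\det(I+L^{-1}M)+2f^\top(L\otimes I_p)f.$$

*Proof.* Let $Z=(L+M)^{-1}$. Draw a rooted spanning forest with probability proportional to the product of its edge weights times $\prod_{j\text{ a root}}(s_j+M_j)$. The matrix-forest theorem [2, 8] states that $i$ has root $j$ with probability $Z_{ij}(s_j+M_j)$.

Map the tree rooted at $j$ to $j$ with probability $M_j/(s_j+M_j)$, and otherwise to $0$. Then $\Pr(\rho(i)=j)=Z_{ij}M_j$. Since $z/(1+z)\le\log(1+z)$,
$$\mathbb Ek\le1+\operatorname{Tr}(ZM)\le1+\log\det(I+L^{-1}M).$$
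For a single coordinate of $f$, expand the square and use $\sum_iZ_{ji}M_i\le1$:
$$\mathbb E\sum_iM_i(f_i-f_{\rho(i)})^2\le2f^\top(M-MZM)f=2\min_g\big(\|f-g\|_M^2+\|g\|_L^2\big)\le2\|f\|_L^2 .$$
Summing over coordinates proves the inequality in expectation, and hence for some $\rho$. ∎

A GMRF pools low-variance features over larger neighbourhoods than high-variance ones, so we use a separate clustering for each scale. We work in the eigenbasis of $Q$. Split the coordinates into $B\le1+\log_2\operatorname{cond}(Q)$ nonempty *bands*, within which the eigenvalues differ by at most a factor of 2. Band $b$ has $d_b$ coordinates and smallest eigenvalue $q_b$. We write $v^b$ for the projection of $v$ onto it.

Set $u_i=Q^{1/2}w_i$ and $u_0=0$. Applying Lemma 1 with $f_i=w_i^b$ and $M=q_bN$ gives maps $\rho_b$, taking $k_b$ values, such that
$$F:=\sum_b\Big(d_bk_b+\sum_{i\in U}T_i\|u_i^b-u^b_{\rho_b(i)}\|^2\Big)\le2d+4\Gamma_U(L).\tag{1}$$
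These clusterings appear only in the analysis. They need not be separated or identifiable.

## 4 Bandit Algorithms

### 4.1 Greedy with Learned Edge Weights

Replace each item $x$ by $Q^{-1/2}x$, so that the preferences become the vectors $u_i$ in the unit ball. Set
$$\Lambda=\log_2(2K),\quad\tau=\ln\frac{20n^2dT}{\delta},\quad\kappa=4\Lambda\tau,\quad\beta=160\chi,\quad D=\sqrt d+\beta,\quad\alpha=\frac1{\beta\kappa^4D}.$$

*Level* $h\ge0$ of a user consists of their rounds numbered $2^h,\dots,2^{h+1}-1$. All users enter level 0 at the start, and each enters level $h+1$ on completing level $h$. For each level, user $j$ has an *anchor* $a_{j,h}$, with $a_{j,0}=0$, and a gradient sum $\theta_{j,h}$, initially zero.

On entering a level, user $i$ starts two uniform distributions for each band. The distribution $p_i^b$ is over the users who entered that level no later than $i$. The distribution $\tilde p_i^b$ is over all users. These are the learned edge weights.

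When user $i$ arrives at level $h$, put $m=2^h$, omit the index $h$, and proceed as follows.

1. Compute
$$y_t=\sum_b\sum_j\Big(p^b_{ij}\,a_j^b+\frac\beta m\,\tilde p^b_{ij}\,\theta_j^b\Big),\qquad\hat u_t=\frac{y_t}{\max\{1,\|y_t\|\}}.$$
2. Recommend the item $x_t$ maximizing $\langle\hat u_t,x\rangle$.
3. If $\|y_t\|\le2$, set $g_t=(r_t-\langle y_t,x_t\rangle)x_t$. Otherwise set $g_t=-y_t/\|y_t\|$.
4. Give $p^b_{ij}$ the gain $\langle g_t,a_j^b-a_i^b\rangle$, and give $\tilde p^b_{ij}$ the gain $\frac\beta m\langle g_t,\theta_j^b\rangle$. Multiply each weight by $\max\{\frac12,1+\alpha\cdot\text{gain}\}$ and renormalize.
5. Add $g_t$ to $\theta_i$. If the level is complete, let $a_{i,h+1}$ be the average of this user's $\hat u_t$ over the level.

Step 4 is the Prod update of [7]. Restarting from averages follows [15].

**Scalability:** A round takes $O(nd+Kd+d^2)$ time and solves no linear system. The weights, anchors and gradient sums take $O(n^2B+nd\log T)$ memory.

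**Regret:** The following is our main result.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, simultaneously for every set $U$ of users and every graph prior $L$ on $U$,*
$$R_U(T)=\tilde O\Big(\chi\sqrt{T_U\big(\Gamma_U(L)+d+|U|(\sqrt d+\chi)\big)}\Big).$$

*Proof sketch.* Suppose all members of a cluster put uniform weight on that cluster. Together they would run a single copy of gradient descent and pay for the dimension once. Prod lets each user compete with this unknown choice.

The vectors $\theta_j/m$ are very noisy, with squared norm about $d/m$. But they enter the update only through inner products with a fresh gradient. Over $m$ rounds, Prod therefore costs about $(\ln n)/\alpha+\alpha d$, which is about $\sqrt d$. The remaining terms are a fraction of the error at the current and previous levels, and (1) completes the argument. See Appendix A. ∎

For constant $\chi$, the total regret is $\tilde O\big(\sqrt{T(\Gamma^*+d+n\sqrt d)}\big)$, whereas independent learners have regret of order $\sqrt{ndT}$. Taking $U=\{i\}$ shows that each individual user also has regret $\tilde O(\sqrt{dT_i})$. Thus sharing does not worsen any user's guarantee by more than logarithmic factors.

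As an example, let $Q=I$ and $T_i=T/n$, and suppose that $\|w_{i+1}-w_i\|\le1/n$ in some hidden order. There are no separated clusters. The prior $\lambda L_{\rm path}+I/n$ has complexity $O(\lambda/n+d\sqrt{nT/\lambda}+d\log T)$, so $\Gamma^*=\tilde O((d^2T)^{1/3}+d)$. The algorithm benefits from this path without being told the order or $\lambda$.

### 4.2 Inverse-Gap Weighting

The greedy rule relies on the items to supply exploration. We now show that the same per-user cost is attainable when the learner must explore. We replace Assumptions 1–3 by the following.

**Assumption 4.** The user sequence is fixed in advance, and the item sets are i.i.d. from an arbitrary unknown distribution. Items and preferences have norm at most 1. Each rating is drawn from a distribution on $[-1,1]$ that depends only on the user $i$ and item $x$, with mean $\langle w_i,x\rangle$.

In this subsection $Q=\mathbb E\sum_{x\in\mathcal C_t}xx^\top$, which may be unknown and singular. We compete with the GMRF on whitened features, whose complexity is
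$$\Gamma^\circ(L)=w^\top(L\otimes Q)w+d\log\det(I+L^{-1}N).$$

The algorithm grows a tree, and all users start at its root. A node at depth $h$ holds a vector $\theta$, which is zero at the root. Let $\gamma_h=2^{1-h}$ and $\Delta(x)=\max_{x'\in\mathcal C_t}\langle\theta,x'-x\rangle$. Following [11, 21], the node recommends each item with probability $\gamma_h/(K(\gamma_h+\Delta(x)))$, and puts the remaining probability on a greedy item. At each node:

1. The first rounds estimate the second moment of the recommended item.
2. Each user then supplies $\tilde O(K\sqrt d/\gamma_h^2)$ ratings, from which distances between users are estimated.
3. The user joins the oldest child whose founder is within that child's radius. If there is none, the user founds a child with a random radius.
4. Each child pools $\tilde O(Kd/\gamma_h^2)$ further ratings from its members, still under the parent's policy, and fits its vector. Its members then move down, and later members move down as soon as they join.

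The parameters are given in Appendix B.

**Scalability:** A round takes $O(Kd+d^2)$ time. In addition, each user requires $\tilde O(nd)$ time per depth, and each node requires $O(d^3)$ time.

**Regret:** We obtain the following bound.

**Theorem 2.** *Under Assumption 4, for every graph prior $L$,*
$$\mathbb ER(T)=\tilde O\Big(\sqrt{KT\big(\Gamma^\circ(L)+d+n\sqrt d\big)}\Big).$$

*Proof sketch.* Users at the same node share a policy, so their ratings can be compared and pooled. A user at depth $h$ has regret $O(\gamma_h)$ per round. The danger is that similar users are split again at every depth, and that each fragment pays $d$. Exponentially distributed radii, as in Bartal's decomposition [3], keep the expected number of fragments below $e$ at all depths. See Appendix B. ∎

## 5 Computational Lower Bound

We use the following form of the bipartite planted clique conjecture [5, Conjecture 2.3].

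**Conjecture (BPC).** Let $n'$ and $d$ be polynomially related, and let $s=o(\sqrt{n'})$ and $\omega=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error tending to zero, a uniform matrix in $\{0,1\}^{n'\times d}$ from one in which a uniformly random $s\times\omega$ submatrix has been set to 1.

**Theorem 3.** *Assume BPC, and fix $\varepsilon\in(0,\frac12)$ and an integer $a\ge0$. No algorithm running in time polynomial in $n,d,T$ guarantees*
$$\mathbb ER(T)=\tilde O\Big(\sqrt{T\big(d^a\,\Gamma^*+n\,d^{1/2-\varepsilon}\big)}\Big).$$
*This holds even with round-robin users and item sets $\{x,-x\}$, where $x$ is uniform on $\{\pm1\}^d$.*

*Proof sketch.* We turn each row of the matrix into a user's ratings, so that the planted rows become users with a common preference. We then add many decoy groups with the same distribution. The resulting population has small $\Gamma^*$. By symmetry, a learner with low regret must earn high ratings from the planted group, which reveals its presence. See Appendix C. ∎

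These instances satisfy Assumptions 1–3 with $Q=3I$ and $\chi=4$. After rescaling they satisfy Assumption 4, and $\inf_L\Gamma^\circ(L)$ is within a constant factor of $\Gamma^*$. So under BPC the exponent in $n\sqrt d$ is optimal in both theorems, even if we accept any polynomial loss in $d$ on the graph term.

The obstacle on these instances is computational. They lie in a finite class $\mathcal F$ with $\log|\mathcal F|=O(n\log n)$. With unlimited computation, the $O(\sqrt{KT\log|\mathcal F|})$ bound of [11] gives regret $\tilde O(\sqrt{nT})$.

## 6 Discussion

Without a graph, an efficient RS can compete with the best graph in hindsight at an additive cost of $\tilde O(\sqrt d)$ per user in the complexity term. Under BPC, the exponent cannot be lowered. This gives a theory for the graph-learning problem raised in [23], although through different algorithms: we do not analyze the graphical lasso heuristic itself.

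Two cases remain open. Neither algorithm handles worst-case item sets. Without diversity, we compete with $\Gamma^\circ$ rather than $\Gamma$. We have also not optimized the logarithmic factors or tested the algorithms on data.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] L. Avena, A. Gaudillière. Two applications of random spanning forests. *J. Theoretical Probability*, 2018.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[4] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[5] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.

[6] N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. *NIPS*, 2013.

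[7] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[8] P. Chebotarev, E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 1997.

[9] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.

[10] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

[11] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[12] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.

[13] A. Ghosh, A. Sankararaman, K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902.

[14] S. Goldman, M. Warmuth. Learning binary relations using weighted majority voting. *Machine Learning*, 1995.

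[15] E. Hazan, S. Kale. Beyond the regret minimization barrier. *JMLR*, 2014.

[16] M. Herbster, S. Pasteris, F. Vitale, M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.

[17] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[18] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[19] Z. Li, M. Liu, X. Dai, J. C. S. Lui. Demystifying online clustering of bandits. *ICLR*, 2025.

[20] Y. Pilavcı, P.-O. Amblard, S. Barthelmé, N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal and Information Processing over Networks*, 2021.

[21] D. Simchi-Levi, Y. Xu. Bypassing the monster. *Mathematics of Operations Research*, 2022.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

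[23] S. Vaswani, M. Schmidt, L. V. S. Lakshmanan. Horde of bandits using Gaussian Markov random fields. *AISTATS*, 2017.

[24] S. Wu, A. Amini. Laplacian kernelized bandit. arXiv:2601.00461.

[25] J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.

# Supplementary Material

## A Regret Bound for Greedy with Learned Edge Weights

We use the whitened coordinates of Section 4.1. Define
$$e_t=u_{i_t}-y_t,\qquad\ell_t=\|u_{i_t}-\hat u_t\|^2,\qquad\bar g_t=\mathbb E_tg_t,\qquad\psi_t=\langle\bar g_t,e_t\rangle .$$
Let $\mathcal T_{i,h}$ be the set of level-$h$ rounds of user $i$, and let $H^b_{i,h}=\sum_{t\in\mathcal T_{i,h}}\|\bar g_t^b\|^2$. Note that $\kappa\ge8\Lambda$ and $\kappa\ge1+\log_2n$. We use three lemmas, which are proved after the theorem.

**Lemma 2.** *In every round, $\ell_t\le\chi\psi_t$ and $\|\bar g_t\|^2\le\Lambda\psi_t$. If $\|y_t\|\le2$, then also $\|e_t\|^2\le\chi\psi_t$.*

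**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $t,i,h,b$, where $m=2^h$.*

*(a) We have $|\langle g_t,v\rangle|\le\kappa\|v\|$ if $v$ is a coordinate vector, or one of the vectors $a_j^b-a_{i_t}^b$ and $\theta_j^b$ used in round $t$.*

*(b) At all times, $\|\theta^b_{i,h}\|^2\le m(8\kappa^4d+2H^b_{i,h})$.*

*(c) If $v=u_i^b-u_j^b$ with $0\le j\le n$, then $\sum_{t\in\mathcal T_{i,h}}\langle g_t,v\rangle\le H^b_{i,h}/(8\Lambda)+3\Lambda m\|v\|^2+\kappa^2$.*

*(d) We have $\frac34\sum_{t\in\mathcal T_{i,h}}\psi_t\le\sum_{t\in\mathcal T_{i,h}}\langle g_t,e_t\rangle+4\chi\kappa^2$.*

*(e) The regret in round $t$ is at most $\sqrt{\kappa\ell_t}$.*

**Lemma 4** ([7]). *Suppose at most $n$ weights start uniform and are updated as in step 4, with gains satisfying $|\alpha z_{t,j}|\le\frac12$. Then for every $j$,*
$$\sum_t\big(z_{t,j}-\langle p_t,z_t\rangle\big)\le\frac{\ln n}\alpha+\alpha\sum_tz_{t,j}^2 .$$

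**Proof of Theorem 1.** Assume the event of Lemma 3. The rest of the argument is deterministic, so it applies to all $U$ and $L$ at once.

Anchors lie in the unit ball, and part (a) gives $\|\theta_{j,h}\|\le2^h\kappa\sqrt d$. Thus every gain has absolute value at most $\beta\kappa^2\sqrt d\le1/(2\alpha)$, and Lemma 4 applies.

Fix $U$ and $L$, and take the maps $\rho_b$ from (1). Fix a level $h$, put $m=2^h$, and omit the index $h$ where possible. Let $V$ be the users of $U$ with at least one round at this level. Each of them has $T_i\ge m$. Write $\delta_i^b=u_i^b-u^b_{\rho_b(i)}$.

*Step 1: splitting clusters by arrival.* Fix a band $b$ and a cluster $C=V\cap\rho_b^{-1}(j)$, with centre $\mu=u_j^b$. Rank its members by the time at which they entered the level. Let the *group* $S_l$ contain those with ranks $2^l,\dots,2^{l+1}-1$. There are at most $\kappa$ nonempty groups.

Let $o_0$ be the only member of $S_0$. For $l\ge1$, let $o_l$ be the member of $S_{l-1}$ whose anchor is closest to $\mu$ in band $b$. Every member of $S_l$ then has a weight on the anchor of $o_l$. Since $|S_l|\le2|S_{l-1}|$,
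$$\sum_l|S_l|\,\|a^b_{o_l}-\mu\|^2\le3\sum_{i\in C}\|a_i^b-\mu\|^2.\tag{2}$$

*Step 2: one group.* Fix $S=S_l$ and $o=o_l$. In this step, sums over $t$ run over the level-$h$ rounds of the members of $S$. Let $\Theta_t$ be the value of $\sum_{j\in S}\theta_j^b$ before round $t$, and let $\Theta$ be its final value.

For each $i\in S$, apply Lemma 4 to $p_i^b$ with comparator $o$. Apply it also to $\tilde p_i^b$, and average over the comparators $j\in S$. Summing over $i$ and using parts (a) and (b),
$$\sum_t\langle g_t,y_t^b\rangle\ge\langle\Theta,a_o^b\rangle+\frac\beta{m|S|}\sum_t\langle g_t,\Theta_t\rangle-\sum_{i\in S}E_i,\tag{3}$$
where
$$E_i=\frac{2\ln n}\alpha+\alpha\kappa^2m\|a_o^b-a_i^b\|^2+\alpha\kappa^2\beta^2(8\kappa^4d+2H_i^b).$$
By the choice of $\alpha$,
$$E_i\le2\beta\kappa^5D+8\beta\kappa^2D+\frac m\beta\|a_o^b-a_i^b\|^2+\frac{H_i^b}{8\Lambda}.$$

The middle term of (3) telescopes, however the users' rounds are interleaved:
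$$\sum_t\langle g_t,\Theta_t\rangle=\tfrac12\|\Theta\|^2-\tfrac12\sum_t\|g_t^b\|^2\ge\tfrac12\|\Theta\|^2-\tfrac12m|S|\kappa^2d_b .$$
We also have
$$\sum_t\langle g_t,u^b_{i_t}\rangle=\langle\Theta,\mu\rangle+\sum_t\langle g_t,\delta^b_{i_t}\rangle,\qquad\langle\Theta,\mu-a_o^b\rangle\le\frac{\beta\|\Theta\|^2}{2m|S|}+\frac{m|S|}{2\beta}\|\mu-a_o^b\|^2 .$$
Subtract (3) and apply part (c). The terms in $\|\Theta\|^2$ cancel, leaving
$$\begin{aligned}\sum_t\langle g_t,e_t^b\rangle\le{}&\beta\kappa^2d_b+\frac{m|S|}{2\beta}\|\mu-a_o^b\|^2+\frac m\beta\sum_{i\in S}\|a_o^b-a_i^b\|^2\\&+\sum_{i\in S}\Big(3\Lambda m\|\delta_i^b\|^2+\frac{H_i^b}{4\Lambda}+3\beta\kappa^5D\Big).\end{aligned}\tag{4}$$

*Step 3: one level.* Use $\|a_o^b-a_i^b\|^2\le2\|a_o^b-\mu\|^2+2\|a_i^b-\mu\|^2$ and (2). Over the groups of $C$, the two anchor terms in (4) sum to at most
$$\frac{10m}\beta\sum_{i\in C}\|a_i^b-\mu\|^2\le\frac{20m}\beta\sum_{i\in C}\big(\|a_i^b-u_i^b\|^2+\|\delta_i^b\|^2\big).$$

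Let $\Psi_h=\sum_{i\in U}\sum_{t\in\mathcal T_{i,h}}\psi_t$, with $\Psi_{-1}=0$. Lemma 2 gives $\sum_{i\in V}\sum_bH_i^b\le\Lambda\Psi_h$. Sum (4) over groups, clusters and bands, and apply part (d). Since $m\le T_i$,
$$\tfrac34\Psi_h\le\tfrac14\Psi_h+\frac{20m}\beta\sum_{i\in V}\|a_i-u_i\|^2+\beta\kappa^3F+|U|\big(3B\beta\kappa^5D+4\chi\kappa^2\big).\tag{5}$$

*Step 4: the recursion.* For $h\ge1$, each anchor is an average of $m/2$ estimates. Convexity and Lemma 2 give
$$m\sum_{i\in V}\|a_i-u_i\|^2\le2\chi\Psi_{h-1}.$$
As $\beta=160\chi$, the anchor term in (5) is at most $\Psi_{h-1}/4$. For $h=0$ it is at most $|U|$. Hence
$$\Psi_h\le\tfrac12\Psi_{h-1}+2X,\qquad X=\beta\kappa^3F+4B|U|\beta\kappa^5D,$$
and so $\Psi_h\le4X$ for all $h$. There are at most $1+\log_2T$ levels. By Lemma 2 and (1),
$$\sum_{t:\,i_t\in U}\ell_t\le4\chi X(1+\log_2T)=\tilde O\Big(\chi^2\big(\Gamma_U(L)+d+|U|(\sqrt d+\chi)\big)\Big).$$
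Part (e) and the Cauchy–Schwarz inequality complete the proof. ∎

It remains to prove the three lemmas. For a unit vector $v$, let $Z_v=\max_{x\in\mathcal C_t}|\langle x,v\rangle|$. Assumption 2 gives $\mathbb E_t\exp(Z_v^2)\le2K$. By Jensen's inequality,
$$\mathbb E_t\exp(Z_v^2/\Lambda)\le2,\qquad\mathbb E_tZ_v^2\le\Lambda.\tag{6}$$

**Proof of Lemma 2.** Suppose $\|y_t\|\le2$. Then $\bar g_t=\Sigma_te_t$, where $\Sigma_t=\mathbb E_t[x_tx_t^\top]$. Assumption 3 and (6) give $I/\chi\preceq\Sigma_t\preceq\Lambda I$. So $\psi_t=e_t^\top\Sigma_te_t$ is at least $\|e_t\|^2/\chi$ and at least $\|\bar g_t\|^2/\Lambda$. Since $\hat u_t$ is the projection of $y_t$ onto the unit ball, $\ell_t\le\|e_t\|^2$.

If $\|y_t\|>2$, then $\psi_t\ge\|y_t\|-1\ge1$, while $\ell_t\le4\le\chi$ and $\|\bar g_t\|=1$. ∎

**Proof of Lemma 3.** Call a vector *predictable* if it is determined by the history and $i_t$. Let $v$ be a predictable unit vector. If $\|y_t\|\le2$, then $\|e_t\|\le3$. With $v'$ a unit vector along $e_t$,
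$$|\langle g_t,v\rangle|\le Z_v(3Z_{v'}+|\eta_t|)\le2Z_v^2+\tfrac32Z_{v'}^2+\tfrac12\eta_t^2 .$$
By convexity, (6) and Assumption 1,
$$\mathbb E_t\exp\big(|\langle g_t,v\rangle|/(4\Lambda)\big)\le2.\tag{7}$$
This also holds when $\|y_t\|>2$, since then $\|g_t\|=1$. By Markov's inequality, each instance of (a) fails with probability at most $2e^{-\tau}$.

The regret in round $t$ is at most $2\max_{x\in\mathcal C_t}|\langle x,u_{i_t}-\hat u_t\rangle|$. So by (6), each instance of (e) also fails with probability at most $2e^{-\tau}$.

If $\mathbb Ee^{|Y|}\le2$ and $|s|\le1$, the power series gives $\mathbb Ee^{sY}\le1+s\mathbb EY+s^2$. Put $\xi_t=g_t-\bar g_t$. Then (7) implies
$$\mathbb E_t\exp\langle\xi_t,v\rangle\le\exp(16\Lambda^2\|v\|^2)\qquad\text{for }\|v\|\le1/(4\Lambda).$$
Take predictable vectors with $\|v_t\|\le3$ and a fixed $\lambda\in(0,1]$. Apply this bound to $\lambda v_t/(16\Lambda^2)$, and use the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-\tau}$, for all $t'$,
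$$\sum_{t\le t'}\langle\xi_t,v_t\rangle\le\lambda\sum_{t\le t'}\|v_t\|^2+\kappa^2/\lambda.\tag{8}$$

We apply (8) to three kinds of sequences, each vanishing outside $\mathcal T_{i,h}$.

- For (b), take the signed coordinate vectors and $\lambda=m^{-1/2}$. Each coordinate of each partial sum of the $\xi_t$ is then at most $2\kappa^2\sqrt m$ in absolute value. Each partial sum of the $\bar g_t^b$ has squared norm at most $mH^b_{i,h}$.
- For (c), take $v_t=v$ and $\lambda=1$. Then use $\langle\bar g_t,v\rangle\le\|\bar g_t^b\|^2/(8\Lambda)+2\Lambda\|v\|^2$.
- For (d), take $v_t=-e_t\mathbf 1\{\|y_t\|\le2\}$ and $\lambda=1/(4\chi)$. Then use Lemma 2, noting that $\xi_t=0$ when $\|y_t\|>2$.

Since $B\le d$, there are at most $3ndT$ instances of (a), $T$ instances of (e), and $5n^2dT$ uses of (8). The total failure probability is at most $13n^2dTe^{-\tau}\le\delta$. ∎

**Proof of Lemma 4.** Start the unnormalized weights at 1. The logarithm of their final sum is at most $\ln n+\alpha\sum_t\langle p_t,z_t\rangle$. It is also at least $\sum_t\ln(1+\alpha z_{t,j})$. Now use $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$. ∎

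## B Regret Bound for Inverse-Gap Weighting

Assume $T\ge2$, and let $c$ be a sufficiently large absolute constant. In this appendix, $\tau=\ln(2ndKT)$. The tree stops at depth $\bar h=\lceil\log_2T\rceil$. For a node at depth $h<\bar h$, set
$$\zeta=\zeta_h=\frac{\gamma_h}{c^2\tau^2\sqrt K},\qquad n_h=\Big\lceil\frac{cd\tau}{\zeta^2}\Big\rceil,\qquad m_h=\Big\lceil\frac{c\sqrt d}{\zeta^2}\Big\rceil,\qquad J=\lceil c\tau\rceil .$$
The four steps are as follows.

1. From the node's first $n_h$ rounds, form $M=\zeta^2I+n_h^{-1}\sum x_tx_t^\top$.
2. Each user's next $2Jm_h$ rounds give $2J$ batch means $z_{i,1},\dots,z_{i,2J}$ of $r_tM^{-1/2}x_t$. As in [18], the estimated distance between $i$ and $j$ is the median over $l\le J$ of
$$\sqrt{\max\{0,\langle z_{i,2l-1}-z_{j,2l-1},\,z_{i,2l}-z_{j,2l}\rangle\}} .$$
3. A new child has radius $3\zeta+4\bar h\zeta E$, where $E$ is a fresh exponential variable with mean 1.
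4. From its $n_h$ pooled rounds, a child computes $\theta=A^{-1}\sum r_tx_t$, where $A=n_h\zeta^2I+\sum x_tx_t^\top$.

Let $\Sigma\preceq Q$ be the second moment of the item recommended at the node. Define the node's seminorm by $|v|=\|M^{-1/2}\Sigma v\|$. We again state the lemmas first and prove them after the theorem.

**Lemma 5.** *With probability at least $1-1/T$, the following hold at every node, whenever the quantities have been computed.*

*(a) We have $|v|\le2\|v\|_Q$ for all $v$.*

*(b) Each estimated distance is within $\zeta$ of $|w_i-w_j|$.*

*(c) Each member $i$ of a child with vector $\theta$ satisfies $\|\theta-w_i\|_\Sigma\le\gamma_h/(16\sqrt K)$.*

**Lemma 6.** *On this event, the policy of a depth-$h$ node has expected one-round regret at most $2\gamma_h$ for each user who reaches it.*

**Proof of Theorem 2.** Apply Lemma 1 to the vectors $Q^{1/2}w_i$ with masses $T_i$. It assigns centres $\mu_i$ to the users, with at most $k$ distinct values, such that
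$$dk+\sum_iT_i\|w_i-\mu_i\|_Q^2\le d+2\Gamma^\circ(L).\tag{9}$$
The centres are deterministic because the user sequence is fixed. Call user $i$ an *$h$-inlier* if $\|w_i-\mu_i\|_Q\le\zeta_h/2$. An $h$-inlier is also an inlier at every smaller depth.

Fix a centre $\mu$. Consider a child with founder $f$, and use its parent's seminorm and $\zeta$. The child *touches* $\mu$ if its radius is at least $|w_f-\mu|-2\zeta$. It *covers* $\mu$ if its radius is at least $|w_f-\mu|+2\zeta$. Mark the root. Mark a child if its parent is marked, it touches $\mu$, and no older sibling covers $\mu$.

Condition on the history just before a radius is drawn. By memorylessness, the probability of covering is at least $e^{-1/\bar h}$ times the probability of touching. Each marked node has at most one marked child that covers. So the number $Y_h$ of marked nodes at depth $h$ satisfies
$$e^{-1/\bar h}\,\mathbb EY_{h+1}\le\mathbb EY_h,\qquad\text{and hence}\qquad\mathbb EY_h\le e\quad\text{for all }h\le\bar h .$$

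Now assume the event of Lemma 5. An inlier with centre $\mu$ can only join a touching child, and never passes over a covering one. Any child that it founds covers $\mu$. By induction, an $h$-inlier belongs only to marked nodes down to depth $h+1$.

Every round at depth $h<\bar h$ belongs to step 1, 2 or 4. The expected number of such rounds played by $h$-inliers on this event is therefore at most
$$2ekn_h+2nJm_h=\tilde O\big(K(dk+n\sqrt d)/\gamma_h^2\big).$$
It is also at most $T$. By Lemma 6 and the geometric mean of these two bounds, these rounds contribute regret $\tilde O\big(\sqrt{KT(dk+n\sqrt d)}\big)$ at each depth.

In any other round at depth $h<\bar h$, we have $\gamma_h\le\tilde O(\sqrt K)\|w_i-\mu_i\|_Q$. By Cauchy–Schwarz, all such rounds contribute
$$\tilde O\Big(\sqrt{KT\textstyle\sum_iT_i\|w_i-\mu_i\|_Q^2}\Big).$$
Rounds at depth $\bar h$ and the failure event contribute $O(1)$. Substituting (9) proves the theorem. ∎

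**Proof of Lemma 5.** The node and step to which a round belongs are decided before its item set is drawn. Given the node's policy, the items used in step 1, or in one pool, are therefore i.i.d. Likewise, we may draw each user's step-2 samples in advance, independently across users.

There are at most $n\bar h+1$ nodes. So it suffices that each bound below fails with probability at most $\delta'=e^{-10\tau}$.

*Part (a).* The matrix Chernoff bound [22] states the following. An average of i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$ lies between $I/2$ and $2I$ with probability $1-\delta'$, once their number exceeds a constant times $R\ln(2d/\delta')$. Apply it to $xx^\top+\zeta^2I$, whitened by its mean, with $R=1+\zeta^{-2}$. This gives
$$\tfrac12(\Sigma+\zeta^2I)\preceq M\preceq2(\Sigma+\zeta^2I),$$
and the same bounds for $A/n_h$. Since $s-\zeta^2\le s^2/(s+\zeta^2)\le s$ for $s\ge0$,
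$$|v|^2\le2\|v\|_\Sigma^2,\qquad\|v\|_\Sigma^2\le2|v|^2+\zeta^2\|v\|^2.\tag{10}$$
The first inequality gives (a).

*Part (b).* Let $\Delta=|w_i-w_j|$. The difference $z_{i,l}-z_{j,l}$ has a mean of norm $\Delta$ and covariance at most $4I/m_h$. Each inner product in step 2 thus has mean $\Delta^2$ and variance at most $8\Delta^2/m_h+16d/m_h^2$.

By Chebyshev's inequality, it is within $\zeta\max\{\zeta,\Delta\}$ of $\Delta^2$ with probability at least $3/4$. In that case, the square root of its positive part is within $\zeta$ of $\Delta$. Hoeffding's inequality for the median gives (b).

*Part (c).* We may assume that every exponential variable is at most $c\tau$. By (b) and (10), each member $i$ of a child with founder $f$ satisfies $\|w_i-w_f\|_\Sigma\le\varrho$, where $\varrho=O(c\tau^2\zeta)$. Put $b_t=\langle w_{i_t}-w_f,x_t\rangle$. The ridge estimate satisfies
$$\|\theta-w_f\|_A\le\sqrt{n_h}\,\zeta+\Big\|\sum\eta_tx_t\Big\|_{A^{-1}}+\Big(\sum b_t^2\Big)^{1/2}.$$

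The noise is 1-sub-Gaussian. The self-normalized bound [1, Theorem 1] therefore bounds the square of the middle term by $2\ln(1/\delta')+d\ln(1+\zeta^{-2})$.

Each $b_t^2$ lies in $[0,4]$ and has conditional mean at most $\varrho^2$. Using $e^z\le1+2z$ on $[0,1]$ and Markov's inequality, $\sum b_t^2\le2n_h\varrho^2+4\ln(1/\delta')$.

Since $A\succeq n_h\Sigma/2$, we obtain $\|\theta-w_i\|_\Sigma=O(c\tau^2\zeta)=O(\gamma_h/(c\sqrt K))$. This gives (c) for large $c$. ∎

**Proof of Lemma 6.** We follow the argument of [21]. Fix a user with preference $w$, and let $\theta_h$ and $\pi_h$ be the vectors and policies on its path. For a policy $\pi$, let $\mathcal R(\pi)$ and $\mathcal R_h(\pi)$ be its expected one-round regrets under $w$ and $\theta_h$. By construction, $\mathcal R_h(\pi_h)\le\gamma_h$.

We show by induction that $\mathcal R_h(\pi)\le2\mathcal R(\pi)+\gamma_h$ for all $\pi$. At the root, $\mathcal R_0=0$ and $\mathcal R(\pi_0)\le\gamma_0$.

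For the inductive step, note that $1/\pi_h(x)\le K(1+\Delta(x)/\gamma_h)$. By Cauchy–Schwarz and Lemma 5(c), the mean ratings of $\pi$ under $w$ and under $\theta_{h+1}$ differ by at most
$$\frac{\gamma_h}{16}\sqrt{1+\mathcal R_h(\pi)/\gamma_h}\le\frac{\gamma_h+\mathcal R(\pi)}8 .$$
Apply this to $\pi$ and to the greedy policies for $\theta_{h+1}$ and $w$. We get
$$\mathcal R_{h+1}(\pi)\le\tfrac98\mathcal R(\pi)+\tfrac14\gamma_h,\qquad\tfrac78\mathcal R(\pi)\le\mathcal R_{h+1}(\pi)+\tfrac14\gamma_h .$$
The first inequality continues the induction. The second gives $\mathcal R(\pi_{h+1})\le2\gamma_{h+1}$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 3.** Suppose that such an algorithm exists. Put $c=a+3$, and consider BPC with
$$n'=d^{2c},\qquad s=d^{c-1},\qquad\omega=\lceil d^{(1-\varepsilon)/2}\rceil .$$
Keep the first $n=d^{2c-1}$ rows, one for each user. Set
$$p=s/n'=d^{-c-1},\qquad m=n^2d^2,\qquad T=nm,\qquad\gamma=\frac1{\sqrt m\,\lceil\ln d\rceil}.$$
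All limits are as $d\to\infty$.

*Step 1: from a row to ratings.* We use a rejection kernel in the style of [5]. Let $P_\gamma$ be the law of $m$ independent signs with mean $\gamma$. Let $P'$ be $P_\gamma$ conditioned on the sum being at most $1/(2\gamma)$. By Hoeffding's inequality, $P'$ is within $e^{-\Omega(\ln^2d)}$ of $P_\gamma$ in total variation. Moreover, $P'/P_0\le e^{1/2}/(1-o(1))\le2$.

Replace each entry 1 by a sample from $P'$, and each entry 0 by a sample from $2P_0-P'$. Both laws depend only on the sum, so they can be sampled in polynomial time with negligible error. A uniform bit becomes a sample from $P_0$.

Each row now gives $m$ vectors $z\in\{\pm1\}^d$, one for each round of its user. For each vector, draw a uniform sign $\sigma$ and set $x=\sigma z$. Offer the items $\pm x$, with ratings $\pm\sigma/4$. An unplanted row gives a user with preference zero.

Let $v$ be the indicator of the planted columns. For a planted row, after replacing $P'$ by $P_\gamma$, the pairs $(x,\sigma)$ are independent. Their density relative to the uniform law is $\prod_l(1+\gamma\sigma v_lx_l)$.

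The *ideal* density $1+\gamma\sigma\langle v,x\rangle$ describes uniform items and a linear user with $w=\gamma v/4$. It is at least $1/2$. By orthogonality of monomials, the $\chi^2$-divergence from the ideal law is at most
$$2\sum_{j\ge2}\binom\omega j\gamma^{2j}\le2(\omega\gamma^2)^2\le2d^2/m^2 .$$
The Kullback–Leibler divergence over all $T$ rounds is thus at most $2/n$. By Pinsker's inequality, we may use the ideal law at a cost of $o(1)$ in total variation.

*Step 2: decoys and the test.* Draw $1/p$ independent uniform $\omega$-subsets of the columns, with indicators $v_1,\dots,v_{1/p}$. Make each user a *decoy* independently with probability $1/2$. A decoy discards its row, chooses $j$ uniformly, and follows the ideal law for $v_j$.

Run the algorithm, and let $Y_i$ be the total rating it collects from user $i$. Declare "planted" if some non-decoy has $Y_i>\sqrt m\ln d$.

If the matrix is uniform, each non-decoy's ratings are independent and uniform on $\{\pm1/4\}$, whatever the algorithm does. By Hoeffding's inequality and a union bound, the test errs with probability $o(1)$.

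*Step 3: symmetry in the planted case.* Drawing $n$ of $n'$ balls of two colours with and without replacement differs by at most $4n/n'=o(1)$ in total variation [9]. So we may treat the rows as planted independently with probability $p$.

Call the planted non-decoys class 0. Each user then belongs independently to each of the classes $0,\dots,1/p$ with probability $p/2$, and otherwise has preference zero. The class vectors are i.i.d., so the classes are exchangeable. Regret is nonnegative, so the expected regret on class 0 is at most $p\,\mathbb ER(T)$.

To bound $\Gamma^*$, put a clique on each class and on the zero users, and take $s_i=1/n$. As the edge weights tend to infinity, $L^{-1}N$ has one eigenvalue $T$ per clique, and its other eigenvalues tend to zero. With $Q=3I$, this gives
$$\Gamma^*\le1+d(1/p+2)\ln(1+3T)=\tilde O(d^{c+2}).$$
Thus $d^a\Gamma^*=\tilde O(n)$, and the assumed guarantee gives $\mathbb ER(T)=\tilde O(n\sqrt m\,d^{1/4-\varepsilon/2})$.

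*Step 4: detection.* By Khintchine's inequality, the optimal mean rating of a class-0 user is
$$\nu=\tfrac\gamma4\,\mathbb E|\langle v,x\rangle|\ge\gamma\sqrt\omega/6 .$$
For such a user, $Y_i+R_{\{i\}}(T)-m\nu$ is a sum of $m$ martingale differences bounded by 1. By Azuma's inequality, with probability $1-o(1)$ all these sums are at most $\sqrt m\ln d$ in absolute value. Also with probability $1-o(1)$, class 0 has at least $np/4$ users.

Suppose that both events hold and the test fails. Since $\sqrt m\ln d=o(m\nu)$, every class-0 user has regret at least $m\nu/2$. The class therefore has regret at least $pT\nu/8$. By Markov's inequality, this has probability at most
$$\frac{8\,\mathbb ER(T)}{T\nu}=\tilde O\Big(\frac{n\sqrt m\,d^{1/4-\varepsilon/2}}{n\sqrt m\,d^{1/4-\varepsilon/4}}\Big)=o(1).$$
The test runs in polynomial time and has vanishing error under both hypotheses. This contradicts BPC. ∎
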